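\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}

\title{Transfer Learning for Small Cohorts with Finite-Sample Protection\\ and Optimal Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small anchor cohort is often analyzed together with large external cohorts that differ from it in both covariates and outcomes. The \textsc{Translate} method of Guha, Xu and Li maximizes the effective sample size (ESS) within a family of weights built from known density ratios. Once the ratios are estimated, however, a large ESS does not rule out negative transfer. We study weights, called \textsc{Relabel}, that average over all reassignments of cohort labels preserving a rounded sufficient statistic. Under a multinomial logistic model with unknown coefficients, their finite-sample risk is at most $1+o(1)$ times the anchor-only risk, for every mean functional and every nonnegative convex loss at once. Their ESS approaches the optimum over all weight functions with known ratios, which exceeds that of \textsc{Translate} unless the cohorts are identical. For $d$ regressors and expected anchor size $n$, learning the ratios adds a term of order $d/n^2$, up to a logarithm, to the reciprocal ESS. We prove that, in the worst case, no weights that guard against negative transfer can avoid this term. Under conditions on the design, the same weights are semiparametrically efficient.
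\end{abstract}

\section{Introduction}

An underrepresented patient group may form only a small part of a clinical database. In the lung sepsis study of \citet{guha}, the Northeastern \textit{anchor cohort} holds 408 of 6,966 patients. An investigator who borrows from the remaining \textit{external cohorts} wants one set of weights for all later summaries, and an assurance that borrowing will harm none of them.

\citet{guha} proposed \textsc{Translate} for this purpose. It reweights each external cohort to resemble the anchor and then mixes the cohorts in the proportions that maximize the effective sample size (ESS). Their Theorem~2.1 shows that the maximal ESS is asymptotically the sum of the cohort-specific values and eventually exceeds the anchor size. They interpret this as protection against negative transfer. Their Theorem~2.2 gives asymptotic normality when the weights come from a multinomial logistic regression.

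Two bodies of work bear on these results. For known density ratios, weighting by the pooled density is the balance heuristic of \citet{veach}; its relation to cohort-by-cohort weighting is studied by \citet{agarwal} and \citet{kallus}. For unknown ratios, the logistic model is the density ratio model, in which empirical likelihood is asymptotically efficient \citep{qin,gilbert,chenliu}. Recent extensions cover a vanishing target fraction \citep{zhangchen,ma}, weakly aligned sources \citep{li}, and parametric target distributions \citep{chen26}. In a related causal problem, \citet{su} correct the bias caused by a $d$-dimensional logistic fit when the sample size exceeds roughly $d^{3/2}$.

To our knowledge, none of this work bounds the finite-sample risk of weights with unknown ratios by the anchor-only risk for all estimands, or determines how much ESS is compatible with such a bound. The issue is real. In Section~\ref{S:example}, a correctly specified \textsc{Translate} analysis reports an ESS far above the anchor size, yet its error exceeds that of the anchor mean by an unbounded factor. Empirical likelihood has the same error.

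We obtain weights with three properties. They have a finite-sample guarantee against negative transfer together with a nearly oracle ESS, without bounds on the density ratios or their moments (Theorem~\ref{T:main}). What they lose relative to the oracle is unavoidable in the worst case (Theorem~\ref{T:lower}). Under design conditions they are also efficient (Theorem~\ref{T:eff}). The idea of weighting by conditional assignment probabilities, given the sufficient statistic of a logit model, is due to \citet{rosenbaum}. Conditioning on an approximately sufficient statistic was developed for testing by \citet{barber}. Our contribution is to show that a suitable rounding keeps the Rao--Blackwell guarantee while recovering the oracle ESS, and that the resulting trade-off is optimal.

Section~\ref{S:method} describes the two stages of the method and states the results. Section~\ref{S:example} compares methods in a stratified population, and Section~\ref{S:discussion} discusses limitations. All proofs are in the Supplementary Material at the end.

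\section{Reweighting by Relabeling (\textsc{Relabel})}\label{S:method}

Let $(S_i,Z_i)$, $i=1,\ldots,N$, be i.i.d. Here $S_i\in\{0,\ldots,J\}$ is the cohort label, with $0$ for the anchor, and $Z_i$ collects covariates and outcomes. Write $\pi_s=\Pr(S=s)$, $N_s$ for the cohort sizes, and $n=N\pi_0$. Let $P$ and $P_s$ be the laws of $Z$ overall and in cohort $s$. As in \citet{guha}, we assume $\theta_s(z)=\Pr(S=s\mid Z=z)>0$, and we put $\eta_s=\log(\theta_s/\theta_0)$.

The estimands are $\lambda=\E[\Phi(Z)\mid S=0]$. Weights $\tilde w_i$ summing to $N$ give the estimator and sample ESS
\[
\hat\lambda=\frac1N\sum_i\tilde w_i\Phi(Z_i),\qquad \hat\Q=\frac{N^2}{\sum_i\tilde w_i^2}.
\]
The anchor-only mean is $\hat\lambda_0$. When $N_0=0$, we read $N_0^2/\hat\Q$ and $N_0(\hat\lambda-\lambda)$ as zero.

\subsection{Stage 1: Constructing the weights}

\subsubsection{The benchmark for known ratios}

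With $\psi_s=dP_0/dP_s$, Theorem~2.1 of \citet{guha} maximizes $N/\E w^2$ over the weight functions $w(s,z)=\gamma_s\psi_s(z)/\pi_s$, for probability vectors $\gamma$. The maximum is
\[
\Q^{\rm TR}=\sum_{s=0}^J\frac{N\pi_s}{\E[\psi_s^2(Z)\mid S=s]}.
\]
Any weight function that is unbiased for all estimands satisfies $\E[w\mid Z]=\theta_0(Z)/\pi_0$. By Jensen's inequality, the best one is therefore the balance heuristic $w=\theta_0/\pi_0$, with \textit{oracle ESS}
\[
\Q^*=\frac{n^2}{N\,\E\theta_0^2(Z)}=\frac{n}{\E[\theta_0(Z)\mid S=0]}\ \ge\ \Q^{\rm TR}.
\]
Since $\gamma_s\psi_s/\pi_s=\gamma_s\theta_0/(\pi_0\theta_s)$, equality forces every $\theta_s$ to be constant, so that the cohorts are identical. The gap can be unbounded. If $J=1$ and $\psi_1$ has infinite variance, then $\Q^{\rm TR}=n$, whereas $\Q^*/n\to\infty$ as $\pi_0\to0$.

\subsubsection{Weights for unknown ratios}

Choose regressors $q(z)\in\mathbb R^d$ with $q_1\equiv1$ and $\mu=\max_j\E|q_j(Z)|<\infty$. The multinomial logistic model is
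\begin{equation}\label{model}
\eta_s(z)=\beta_s'q(z),\qquad s=1,\ldots,J .
\end{equation}
Its sufficient statistic consists of the cohort totals of $q$. For continuous $q$ these totals typically reveal every label, and conditioning on them just returns $\hat\lambda_0$. We therefore round first. Fix a positive integer $M$.

\begin{enumerate}
\item[]\textbf{Step 1: Round.} Draw $U_i$ independently and uniformly from $[0,1)^d$, and set $\tilde q_i=\lfloor Mq(Z_i)+U_i\rfloor$ coordinatewise.
\item[]\textbf{Step 2: Relabel.} For $\sigma\in\{0,\ldots,J\}^N$, let $T(\sigma)=(\sum_{i:\sigma_i=s}\tilde q_i)_{s=1}^J$. Let $\F$ be the set of $\sigma$ with $T(\sigma)=T(S_1,\ldots,S_N)$.
\item[]\textbf{Step 3: Average.} Let $a_i$ be the fraction of $\sigma\in\F$ with $\sigma_i=0$, and set $\tilde w_i=Na_i/N_0$.
\end{enumerate}

Because $q_1\equiv1$, all labelings in $\F$ have the observed cohort sizes, so $\sum_ia_i=N_0$. No coefficient is fitted. With $\|\beta\|=\max_s\sum_{j\ge2}|\beta_{sj}|$, define
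\begin{gather*}
\delta=2N\inf_\beta\Big\{\max_{s\ge1}\sup_z|\eta_s(z)-\beta_s'q(z)|+\frac{\|\beta\|}{M}\Big\},\\
H=Jd\log(1+NM\mu),\qquad \Lambda=\max\Big\{2,\ \log\frac1{\sup_z\theta_0(z)}\Big\}.
\end{gather*}
Under \eqref{model}, $\delta\le2N\|\beta\|/M$, while $H$ grows only logarithmically in $M$. If $\|\beta\|$ and $\mu$ are at most polynomial in $N$, we can make $\delta$ smaller than any given power of $1/N$ and still have $H=O(Jd\log N)$.

\begin{theorem}\label{T:main}
For every population and every $N$, the \textsc{Relabel} weights satisfy the following.
\begin{enumerate}
\item For every vector-valued $\Phi$ and every nonnegative convex function $\ell$, on the event $N_0\ge1$,
\[
\E[\ell(\hat\lambda)\mid N_0,\ldots,N_J]\le e^{\delta}\,\E[\ell(\hat\lambda_0)\mid N_0,\ldots,N_J].
\]
In particular, $\E[(\hat\lambda-\lambda)^2\mid N_0]\le e^\delta\,\V(\Phi\mid S=0)/N_0$ for scalar $\Phi$.
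\item The sample ESS obeys
\[
\E\bigg[\frac{(N_0/n)^2}{\hat\Q}\bigg]\le e^{2\delta}\bigg(\frac1{\Q^*}+\frac{H}{\Lambda n^2}\bigg).
\]
Along any sequence of populations with $\delta\to0$ and $H=o(n^2/\Q^*)$, we have $\hat\Q/\Q^*\to1$ in probability.
\item The weights are close to the oracle weights:
\[
\frac1n\,\E\sum_i|a_i-\theta_0(Z_i)|\le e^\delta-1+2\sqrt{H/n}.
\]
\end{enumerate}
\end{theorem}

Four points deserve comment. \textit{First}, Part~1 compares actual risks, and it holds for every $d$ and every anchor size. For $\delta=0$ it is the Rao--Blackwell theorem. The substance is that Parts~2 and~3 hold for the same weights, even for continuous regressors.

\textit{Second}, for a fixed population satisfying \eqref{model}, the choice $M=N^2$ gives $\hat\Q/\Q^*\to1$. Unless the cohorts are identical, \textsc{Relabel} with unknown ratios thus has a larger limiting ESS than \textsc{Translate} with known ratios.

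\textit{Third}, with $J$ fixed and $\delta$ bounded, $\hat\Q/N_0\to\infty$ in probability whenever $\Q^*/n\to\infty$ and $H=o(n)$. This allows $d=o(n/\log N)$.

\textit{Finally}, Part~3 gives a finite-sample gain in precision. Let $\mathcal C$ be a countable class of indicators with VC dimension $v\ge1$. Write $N_0(\hat\lambda-\lambda)$ as $\sum_i\theta_0(Z_i)\{\Phi(Z_i)-\lambda\}$ plus a remainder controlled by Part~3. The VC maximal inequality with envelope $\theta_0$ \citep[Theorem~2.14.1]{vdvw} then gives
\[
\E\Big[\frac{N_0}{n}\sup_{\Phi\in\mathcal C}|\hat\lambda-\lambda|\Big]\le C\sqrt{v/\Q^*}+2\sqrt{H/n}+e^\delta-1,
\]
with $C$ universal. The corresponding anchor-only rate is $\sqrt{v/n}$.

\subsubsection{The cost of protection}

The last term in Part~2 does not vanish as the external cohorts grow. The next result shows that every protected method has such a term, even if it uses negative weights and is allowed a much weaker guarantee than Part~1.

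\begin{theorem}\label{T:lower}
There is an absolute constant $c>0$ such that, for each integer $C\ge1$, there is a constant $K_C$ with the following property. Let $J=1$ and $K_C\le d\le n\le N/2$. There exist regressors $q$ with values in $[0,1]^d$, and a population with identical cohorts and $\pi_0=n/N$, in which
\[
\E\bigg[\frac{(N_0/n)^2}{\hat\Q}\bigg]\ge\max\Big\{\frac1N,\ \frac{c\,d}{n^2}\Big\}
\]
for all real, possibly randomized, weights summing to $N$ that satisfy
\begin{equation}\label{safe}
\E[(\hat\lambda-\lambda)^2\mid N_0]\le C\,\frac{\V(\Phi\mid S=0)}{N_0}+\frac1{N_0^3}\qquad(N_0\ge1)
\end{equation}
for every indicator $\Phi$ and every population obeying \eqref{model} with $\pi_0=n/N$ and $\|\beta\|\le N^{K_C}$.
\end{theorem}

For $C\ge2$, \textsc{Relabel} with $M=\lceil N^{K_C+2}\rceil$ satisfies \eqref{safe}. With identical cohorts, $\Q^*=N$ and $\Lambda\ge\log(N/n)$. The two theorems therefore match up to a factor of order $\log N$, and up to a constant when $n\le N^{1-\alpha}$ for a fixed $\alpha>0$. In the latter regime, the best protected ESS for identical cohorts, in the worst case over designs and in the sense of Part~2, has order
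\[
\min\{N,\ n^2/d\}.
\]
Hence the additive growth of $\Q^{\rm TR}$ cannot continue indefinitely once the ratios must be learned without risking negative transfer.

\subsection{Stage 2: Large-sample inference for anchor features}

Assume now that \eqref{model} holds, that $\E|q(Z)|^2<\infty$, and that $J$ is fixed. For scalar $\Phi$, put $u(s,z)=\I(s=0)\{\Phi(z)-\lambda\}$. Let $t(s,z)\in\mathbb R^{Jd}$ have $q(z)$ in block $s$ and zeros elsewhere, with $t(0,z)=0$. Let $\mathcal T$ be the closed space of square-integrable functions of the form $f(z)+b't(s,z)$. Write $u^\parallel=f+b't$ for the projection of $u$ on $\mathcal T$, and $u^\perp=u-u^\parallel$. The centered elements of $\mathcal T$ form the tangent space of the model, so $u^\parallel/\pi_0$ is the efficient influence function \citep{bkrw}.

For $s\ge1$, define a measure of mass at most one and a residual by
\[
d\nu_s=\frac{\theta_0\theta_s}{\pi_0(\theta_0+\theta_s)}\,dP,\qquad F_s=\frac{\theta_0+\theta_s}{\theta_0}\,u^\perp(s,\cdot).
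\]
A \textit{relation} for cohort $s$, of length $k$ and bound $L$, is a random tuple $(Z_1',\ldots,Z_{2k}')$ in which each entry has law at most $L\nu_s$ and $\sum_{j\le k}q(Z_j')=\sum_{j>k}q(Z_j')$. The entries may be arbitrarily dependent. For a function $\varphi$, set
\[
B\varphi=\sum_{j\le k}\varphi(Z_j')-\sum_{j>k}\varphi(Z_j').
\]
We use either of two design conditions.

\begin{enumerate}
\item[(A)] The population, $q$ and $\Phi$ do not change with $N$. For some $p$, the vector $q$ takes values in $\mathbb Z^p\times\mathbb R^{d-p}$, and some sum of independent copies of $q(Z)$ has a law that is not singular with respect to counting measure times Lebesgue measure.
\item[(B)] The population, $q$ and $\Phi$ may change with $N$. For constants $k$ and $L$, each external cohort has a relation of length $k$ and bound $L$ such that
\[
\min_v\int(\varphi-v'q)^2d\nu_s\le L\,\E(B\varphi)^2\quad\text{for all }\varphi\in L^2(\nu_s).
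\]
In addition, $\lim_{R\to\infty}\sup_N\int F_s^2\,\I(|F_s|>R)\,d\nu_s=0$.
\end{enumerate}

\begin{theorem}\label{T:eff}
Suppose that $n\to\infty$, $\delta\to0$, $H=o(n)$, $N|b|^2=o(nM^2)$, and $\V(\Phi\mid S=0)$ is bounded. Under \textup{(A)} or \textup{(B)},
\[
\E\Big\{N_0(\hat\lambda-\lambda)-\sum_iu^\parallel(S_i,Z_i)\Big\}^2=o(n).
\]
\end{theorem}

\begin{corollary}
Under \textup{(A)}, with $M=N^2$ and any vector $\Phi$ having finite anchor variance, $\sqrt N(\hat\lambda-\lambda)$ converges in law to $\mathcal N(0,\pi_0^{-2}\E[u^\parallel u^{\parallel\prime}])$.
\end{corollary}

The corollary follows coordinatewise from the theorem and the central limit theorem, and it extends to smooth functions of $\lambda$ by the delta method. We note that: (i) the limit variance is the efficiency bound, so no regular version of \textsc{Translate} does better; (ii) the moment conditions on the weights in Theorem~2.2 of \citet{guha} are not needed; (iii) condition (A) accommodates categorical, continuous and mixed regressors; and (iv) condition (B) permits $d\log N=o(n)$, for example with Gaussian cohorts (Lemma~\ref{L:gauss}) or with the strata below.

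\section{Comparison in a Stratified Population}\label{S:example}

Let $J=1$ and $N=n^4$, and let $K$ satisfy $\sqrt n\ll K\ll n/\log n$. In both cohorts, a subject falls in one of $K$ equally likely strata and has an independent score $X\sim\mathrm{Binomial}(2,1/2)$. The logistic model has an intercept and a slope in $X$ for each stratum. It is correctly specified, with $d=2K$. The estimand is $\lambda=\Pr(X=1\mid S=0)=1/2$, and the anchor-only error has order $n^{-1/2}$.

The empirical likelihood estimator is $N_0^{-1}\sum_i\hat\theta_0(Z_i)\Phi(Z_i)$, where $\hat\theta_0$ is the logistic maximum likelihood fit \citep{qinzhang}.

\begin{proposition}\label{P:example}
Empirical likelihood and \textsc{Translate} with the logistic fit both have
\[
\hat\lambda-\lambda=-\{1+o_p(1)\}\frac{K}{4n},
\]
although the ESS of \textsc{Translate} satisfies $1/\hat\Q=O_p(n^{-3})$. \textsc{Relabel} with $M=1$ is unbiased given $N_0\ge1$ and has $\hat\lambda-\lambda=o_p(n^{-1/2})$.
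\end{proposition}

Thus the two fitted methods lose to the anchor mean by an unbounded factor, while \textsc{Relabel} gains by an unbounded factor. This does not contradict the theorems of \citet{guha}, which concern known ratios or a fixed dimension. It shows that the ESS alone cannot certify an analysis.

\section{Discussion}\label{S:discussion}

One set of weights can protect all mean functionals in finite samples, approach the oracle ESS, and be efficient. The worst-case cost of that protection is of order $d/n^2$ in reciprocal ESS.

The results have three limitations. The guarantees require a small $\delta$, so the logistic model must hold exactly or to high uniform accuracy; they do not cover arbitrary random forest fits. The bounds are informative only when $H$ is small relative to $n$. With all 50 variables of the sepsis study as regressors, Part~1 of Theorem~\ref{T:main} still applies, but Parts~2 and~3 certify no gain. Lastly, computing the weights is a counting problem. For bounded $q$, fixed $Jd$ and polynomial $M$, dynamic programming over partial sums solves it in polynomial time. We do not give an efficient algorithm for growing $d$.

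\section*{Supplementary Material}

Put $W_i=(Z_i,U_i)$, $\G=\sigma(W_1,\ldots,W_N)$ and $T=T(S_1,\ldots,S_N)$. Write $\vartheta_i=\theta_0(Z_i)$ and $a_i^\circ=\Pr(S_i=0\mid\G,T)$. Let $I$ denote mutual information and $\kl$ the Kullback--Leibler divergence between Bernoulli laws.

\subsection*{S1. Proof of Theorem \ref{T:main}}

The second part of the next lemma uses the superadditivity argument familiar from the entropic proof of Chang's inequality \citep{imr}.

\begin{lemma}\label{L:basic}
\textup{(a)} The conditional law $p$ of the labels given $(\G,T)$ satisfies $e^{-\delta}\le|\F|\,p(\sigma)\le e^\delta$ for $\sigma\in\F$. \textup{(b)} $\sum_iI(S_i;T\mid\G)\le H$.
\end{lemma}

\begin{proof}
(a) Given $\G$, the labels are independent, and $\sigma$ has probability proportional to $\exp\sum_i\eta_{\sigma_i}(Z_i)$. For any $\beta$, write $\eta_s(Z_i)=\beta_s'\tilde q_i/M+r_{is}$, with $\beta_0=0$ and $r_{i0}=0$. The intercept is rounded without error, so $|r_{is}|$ is at most the expression in braces defining $\delta$. The sum of the linear terms is constant on $\F$. Hence any two probabilities on $\F$ have ratio at most $e^\delta$.

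(b) Given $\G$, coordinate $(s,j)$ of $T$ takes at most $1+\sum_i|\tilde q_{ij}|$ values. Also $\E|\tilde q_{ij}|=M\E|q_j(Z)|$. By Jensen's inequality, the conditional entropy of $T$ is at most $H$. Independence of the labels gives
\[
\sum_iI(S_i;T\mid\G)\le\sum_iI(S_i;T\mid\G,S_1,\ldots,S_{i-1})=I(S_1,\ldots,S_N;T\mid\G)\le H.\qedhere
\]
\end{proof}

\paragraph{Part 1.} Let $\hat\lambda_0(\sigma)$ be the anchor mean under labeling $\sigma$. Then $\hat\lambda$ is the average of $\hat\lambda_0(\sigma)$ over $\F$. Convexity, nonnegativity and Lemma~\ref{L:basic}(a) give
\[
\ell(\hat\lambda)\le\frac1{|\F|}\sum_{\sigma\in\F}\ell\{\hat\lambda_0(\sigma)\}\le e^\delta\,\E[\ell(\hat\lambda_0)\mid\G,T].
\]
The cohort sizes are functions of $T$, so we may take expectations given them.

\paragraph{Part 2.} By Lemma~\ref{L:basic} and data processing,
\begin{equation}\label{kl}
e^{-\delta}a_i^\circ\le a_i\le e^\delta a_i^\circ,\qquad \E\sum_i\kl(a_i^\circ,\vartheta_i)\le H .
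\end{equation}
We use two inequalities:
\begin{equation}\label{two}
\kl(a,\vartheta)\ge\frac{(a-\vartheta)^2}{2\max(a,\vartheta)},\qquad
\kl(a,\vartheta)\ge\max\{2,\log(1/\vartheta)\}\,(a-\vartheta)^2 .
\end{equation}
The first is Taylor's formula, because $\partial_a^2\kl=1/\{a(1-a)\}$. In the second, the constant $2$ is Pinsker's inequality, which also settles $\vartheta\ge1/2$. For $a\le\vartheta$, use the first inequality and $1/(2\vartheta)\ge\log(1/\vartheta)$. For $a>\vartheta$ and $\vartheta<1/2$, Theorem~1 of \citet{hoeffding} gives
\[
\kl(a,\vartheta)\ge\frac{\log\{(1-\vartheta)/\vartheta\}}{1-2\vartheta}\,(a-\vartheta)^2.
\]
This constant is at least $\log(1/\vartheta)$, since $\log(1-\vartheta)\ge-2\vartheta\log2\ge-2\vartheta\log(1/\vartheta)$.

It follows that $\E\sum_i(a_i^\circ-\vartheta_i)^2\le H/\Lambda$. As $\E[a_i^\circ\mid\G]=\vartheta_i$,
\[
\E\sum_ia_i^2\le e^{2\delta}\,\E\sum_i(a_i^\circ)^2\le e^{2\delta}\big(n^2/\Q^*+H/\Lambda\big).
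\]
The bound follows from $\sum_ia_i^2=N_0^2/\hat\Q$.

For the limit, let $v=n^2/\Q^*\le n$. Since $\log2\le H=o(v)$, we have $v\to\infty$. The sum $\sum_i\vartheta_i^2$ has mean $v$ and variance at most $v$, and $\sum_i(a_i^\circ-\vartheta_i)^2=o_p(v)$. By \eqref{kl}, $\sum_ia_i^2/v\to1$ in probability. Also $N_0/n\to1$ in probability.

\paragraph{Part 3.} By \eqref{kl}, $\E\sum_i|a_i-a_i^\circ|\le(e^\delta-1)n$. By Cauchy--Schwarz, \eqref{kl} and \eqref{two},
\[
\Big(\E\sum_i|a_i^\circ-\vartheta_i|\Big)^2\le\E\sum_i(a_i^\circ+\vartheta_i)\cdot\E\sum_i\frac{(a_i^\circ-\vartheta_i)^2}{a_i^\circ+\vartheta_i}\le2n\cdot2H.
\]
Adding the two bounds completes the proof.\qed

\subsection*{S2. Proof of Theorem \ref{T:lower}}

The bound $1/N$ follows from $\hat\Q\le N$ and $\E N_0^2\ge n^2$. For the other bound, put $a_i=N_0\tilde w_i/N$. We must show that $\E\sum_ia_i^2\ge cd$. Throughout, $K_C$ is taken sufficiently large.

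\paragraph{The design.} Set $A=128C$, $R=4A$, $D=N^2$ and $K=\lfloor(d-1)/(2R+1)\rfloor\ge d/(36A)$. The sample space consists of one reference point and $K$ blocks, each a copy of $\{1,\ldots,D\}$. The regressors are the constant and, for each block, its indicator times $(x/D)^j$ for $0\le j\le2R$. Pad with zeros to reach dimension $d$. In both cohorts, let $P$ give each block mass $A/n$, spread uniformly. The remaining mass is placed at the reference point, which is possible because $KA/n\le1/8$.

Condition on a value $N_0\in[n/2,2n]$. This range has probability at least $1/2$. Fix a block and put $p=N_0A/n\in[A/2,2A]$. We show that each of four events has conditional probability at most $1/8$.

\begin{enumerate}
\item[(i)] \textit{The sum of $a_i$ over the block is below $p/2$.} By \eqref{safe}, its mean squared distance from $p$ is at most $2Cp$. The probability is at most $8C/p\le1/8$.
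\item[(ii)] \textit{The number of anchor subjects in the block is outside $[1,R]$.} This number has mean $p\le R/2$ and variance at most $p$. The probability is at most $1/p$.
\item[(iii)] \textit{An anchor subject in the block shares its point with another subject.} The probability is at most $N_0ND\{A/(nD)\}^2\le2A^2/(nN)$.
\item[(iv)] \textit{Neither (ii) nor (iii) occurs, and the sum of $a_i$ over subjects at block points containing no anchor subject exceeds $1$ in absolute value.}
\end{enumerate}

\paragraph{The fourth event.} Let $\mathcal X$ be a set of $j$ points of the block, with $1\le j\le R$. Define $P^{\mathcal X}$ to agree with $P$ outside the block and to spread the block's mass in proportion to
\[
\exp\Big\{-N\prod_{y\in\mathcal X}(x-y)^2\Big\}.
\]
These numbers have a sum $\zeta$ with $1\le\zeta\le R+1$. The population with anchor law $P^{\mathcal X}$ and external law $P$ satisfies \eqref{model}, with $\|\beta\|\le N(2D)^{2R}+\log D\le N^{K_C}$.

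Let $\Phi_{\mathcal X}$ indicate the block points outside $\mathcal X$, and put $\Omega_{\mathcal X}=|\sum_ia_i\Phi_{\mathcal X}(Z_i)|$. Under $P^{\mathcal X}$, the mean of $\Phi_{\mathcal X}$ is at most $De^{-N}$. So \eqref{safe} gives
\[
\E^{\mathcal X}[\Omega_{\mathcal X}\mid N_0]\le N^3e^{-N}+\sqrt C\,N^2e^{-N/2}+\sqrt{2/n}=:\epsilon .
\]
Let $E_{\mathcal X}$ be the event that exactly $j$ anchor subjects lie in the block and that they occupy the points of $\mathcal X$. On this event, the likelihood ratio of the modified population to the original one is $(D/\zeta)^j$. Therefore, in the original population,
\[
\sum_{\mathcal X}\E[\Omega_{\mathcal X}\I(E_{\mathcal X})\mid N_0]\le\epsilon\sum_{j=1}^R\binom Dj\Big(\frac{R+1}{D}\Big)^j\le e^{R+1}\epsilon\le\frac18 .
\]
Markov's inequality now bounds the probability of (iv).

\paragraph{Conclusion.} With conditional probability at least $1/2$, none of the four events occurs. The block's anchor subjects, at most $R$ in number, then carry total weight at least $p/2-1\ge A/8$. By Cauchy--Schwarz, they contribute at least $(A/8)^2/R=A/256$ to $\sum_ia_i^2$. Summing over blocks and averaging over $N_0$ gives $\E\sum_ia_i^2\ge KA/1024\ge d/36864$.\qed

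\subsection*{S3. Proof of Theorem \ref{T:eff}}

The key step is to show that the first-order projection of any function of $(\G,T)$ nearly respects all relations. Conditioning on a subsample to suppress higher-order terms follows \citet{dks} and \citet{johnson}. The use of relations is in the spirit of the linearity test of \citet{blr}.

Let $X_i=(S_i,W_i)$. Let $g=g_N$ be a $(\G,T)$-measurable symmetric function of $X_1,\ldots,X_N$, with $\E g=0$ and $\E g^2=1$. Define
\[
h(X_1)=\E[g\mid X_1],\qquad \bar h(S_1,Z_1)=\E[g\mid S_1,Z_1],\qquad \varphi_s=\sqrt n\,\{\bar h(s,\cdot)-\bar h(0,\cdot)\}.
\]
Let $\tilde\nu_s$ be the product of $\nu_s$ and the law of $U_1$. We have $N\E h^2\le1$ and
\[
\frac{\theta_0\theta_s}{\theta_0+\theta_s}(x-y)^2\le\theta_0x^2+\theta_sy^2.
\]
Consequently,
\begin{equation}\label{L2}
\int\varphi_s^2\,d\nu_s\le n\int\{h(s,\cdot)-h(0,\cdot)\}^2d\tilde\nu_s\le1 .
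\end{equation}

\begin{lemma}\label{L:rel}
If $H=o(n)$, then $\E|B\varphi_s|\to0$ for any sequence of relations for cohort $s$ with fixed length $k$ and bound $L$.
\end{lemma}

\begin{proof}
Let $m=\lceil N(H/n)^{1/3}\rceil$ and $\kappa=m/N$. Then $\kappa\to0$ and $H/(\kappa n)\to0$, and eventually $2\le m\le N/2$. Let $\tilde t(r,w)$ be the contribution to $T$ of a subject with label $r$ and data $w$, so that $\tilde t(0,w)=0$. Put $\mathbf W=(W_2,\ldots,W_m)$ and $V=\sum_{i=2}^m\tilde t(X_i)$. There are measurable functions $G$ and $G^\circ$ with
\[
\E[g\mid X_1,\ldots,X_m]=G(W_1,\mathbf W,V+\tilde t(X_1)),\qquad \E[g\mid X_2,\ldots,X_m]=G^\circ(\mathbf W,V).
\]
Fix versions and define, at every argument,
\[
\rho(r,w,\mathbf w,v)=G(w,\mathbf w,v+\tilde t(r,w))-G^\circ(\mathbf w,v)-h(r,w).
\]

\textit{Step 1: The remainder is small.} The variable $\rho(X_1,\mathbf W,V)$ is the sum of the Hoeffding components of $g$ indexed by subsets of $\{1,\ldots,m\}$ that contain $1$ and have size at least two. Let $e_j$ be the total squared norm of the components of order $j$, so that $\sum_je_j=1$. By symmetry,
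\[
\E\rho^2=\sum_{j\ge2}e_j\frac{\binom{m-1}{j-1}}{\binom Nj}\le\frac1N\max_{j\ge2}j\kappa^{j-1}\le\frac{2\kappa}N .
\]
For $r\in\{0,s\}$ we have $d\nu_s\le\theta_r\,dP/\pi_0$, and hence
\begin{equation}\label{rho}
\int\E\rho(r,w,\mathbf W,V)^2\,d\tilde\nu_s(w)\le2\kappa/n .
\end{equation}

\textit{Step 2: One subject is hard to detect.} Let $\tau(w,\mathbf w)$ be the total variation distance between the laws of $V$ and $V+\tilde t(s,w)$ given $\mathbf W=\mathbf w$. Lemma~\ref{L:basic}(b) for $m$ subjects, with symmetry, gives $I(S_1;V+\tilde t(X_1)\mid W_1,\mathbf W)\le H/m$.

Given $(W_1,\mathbf W)$, this information equals $\sum_r\theta_r\mathrm{KL}(p_r\|\bar p)$, where $p_r$ is the law of $V+\tilde t(r,W_1)$ and $\bar p=\sum_r\theta_rp_r$. Keep the terms $r=0$ and $r=s$. Pinsker's inequality and the triangle inequality bound their sum below by $2\tau^2\theta_0\theta_s/(\theta_0+\theta_s)$. Since $\tilde\nu_s$ has mass at most one,
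\begin{equation}\label{tau}
\int\E\tau(w,\mathbf W)\,d\tilde\nu_s(w)\le\bar\tau:=\sqrt{H/(2\kappa n)}\to0 .
\end{equation}

\textit{Step 3: Increments of $G^\circ$.} The definition of $\rho$ gives the identity
\begin{align*}
\Delta(w,\mathbf w,v)&:=G^\circ(\mathbf w,v+\tilde t(s,w))-G^\circ(\mathbf w,v)-\{h(s,w)-h(0,w)\}\\
&\phantom{:}=\rho(s,w,\mathbf w,v)-\rho(0,w,\mathbf w,v+\tilde t(s,w)).
\end{align*}
Let $W'$ be independent of $(\mathbf W,V)$, with law at most $L\tilde\nu_s$. Removing the shift in the last term changes probabilities by at most $L\bar\tau$, by \eqref{tau}. Then \eqref{rho} and Markov's inequality give, for $x>0$,
\begin{equation}\label{inc}
\Pr\{|\Delta(W',\mathbf W,V)|>2x/\sqrt n\}\le L(4\kappa/x^2+\bar\tau).
\end{equation}

\textit{Step 4: Telescoping.} Take the relation independent of the sample. We round it by systematic sampling \citep{madow}. Draw an independent uniform vector $U$. For $j\le k$, let $U_j'$ be the fractional part of $U+M\sum_{i<j}q(Z_i')$. Treat the second half of the tuple in the same way, with the same $U$. Given the tuple, each $U_j'$ is uniform, so $W_j'=(Z_j',U_j')$ has law at most $L\tilde\nu_s$. The rounded vectors in each half sum to $\lfloor U+M\sum_{j\le k}q(Z_j')\rfloor$. Thus the vectors $\tilde t_j=\tilde t(s,W_j')$ have the same sum in both halves.

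Given $\mathbf W$ and all the $W_i'$, the law of $V+\sum_{i<j}\tilde t_i$ is within $\sum_{i<j}\tau(W_i',\mathbf W)$ of the law of $V$. This follows from translation invariance of total variation and the triangle inequality. By \eqref{tau} and \eqref{inc}, for $j\le k$,
\[
\Pr\Big\{\Big|\Delta\Big(W_j',\mathbf W,V+\sum_{i<j}\tilde t_i\Big)\Big|>2x/\sqrt n\Big\}\le L(4\kappa/x^2+k\bar\tau),
\]
and the same holds for the second half.

Sum these terms within each half and subtract. The values of $G^\circ$ cancel. Hence
\[
\tilde B=\sqrt n\,\Big(\sum_{j\le k}-\sum_{j>k}\Big)\{h(s,W_j')-h(0,W_j')\}
\]
satisfies $\Pr(|\tilde B|>4kx)\le2kL(4\kappa/x^2+k\bar\tau)\to0$. By \eqref{L2}, $\E\tilde B^2\le4k^2L$, so $\E|\tilde B|\to0$. Finally, $B\varphi_s=\E[\tilde B\mid Z_1',\ldots,Z_{2k}']$.
\end{proof}

The next lemma is a variant of classical results on almost additive functions \citep{debruijn}.

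\begin{lemma}\label{L:add}
Assume \textup{(A)}, and let $Z_j'$ be i.i.d.\ from a law equivalent to $P$. Suppose that, for every $k$, $\sum_{j\le k}\varphi(Z_j')$ is almost surely a function of $\sum_{j\le k}q(Z_j')$. Then $\varphi=v'q$ almost everywhere for some $v$.
\end{lemma}

\begin{proof}
Let $\Gamma=\mathbb Z^p\times\mathbb R^{d-p}$, let $\mu_k$ be the law of $\sum_{j\le k}q(Z_j')$, and let $\bar\mu=\sum_k2^{-k}\mu_k$. The first coordinate of the sum records $k$. So there is a single Borel function $G$ with $\varphi=G(q)$ almost everywhere and $G(x+y)=G(x)+G(y)$ for $\bar\mu\otimes\bar\mu$-almost every $(x,y)$.

In the rest of the proof, ``a.e.'' for points of $\Gamma$ refers to Haar measure. Let $E$ be the set on which the absolutely continuous part of $\bar\mu$ has positive density. By (A), $E$ has positive measure. Suppose $x$ has an absolutely continuous law on $E$, and $y$ is independent with law dominated by $\bar\mu$. Then the law of $x+y$ is dominated by both Haar measure and $\bar\mu$, so $x+y\in E$ almost surely.

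Let $E_w=E\cap(E-w)$, and let $\Gamma'$ be the set of $w$ for which $E_w$ has positive measure. This set is symmetric. It is open because the measure of $E_w$ is lower semicontinuous in $w$. For $w\in\Gamma'$ and a.e.\ $x,y\in E_w$,
\[
G(x+w)+G(y)=G(x+y+w)=G(x)+G(y+w).
\]
So $G(x+w)-G(x)$ equals a constant $\chi(w)$ for a.e.\ $x\in E_w$, and $\chi$ is Borel by Fubini's theorem.

For $w,w'\in\Gamma'$ and a.e.\ $(x,y)\in E_w\times E_{w'}$, we have $x+y\in E_{w+w'}$ and
\[
G(x+y+w+w')-G(x+y)=\chi(w)+\chi(w').
\]
Thus $\Gamma'$ is an open subgroup and $\chi$ is a Borel homomorphism. Such a subgroup is a lattice times $\mathbb R^{d-p}$, so $\chi$ is the restriction of a linear map. Finally, for almost every $z$ and a.e.\ $x\in E$, we have $x+q(z)\in E$ and $G(x+q(z))-G(x)=\varphi(z)$. Hence $\varphi(z)=\chi(q(z))$.
\end{proof}

\paragraph{Reduction to the orthogonal component.} Write $\|\cdot\|_2$ for the $L^2$ norm and $\Sigma u=\sum_iu(S_i,Z_i)$. The variable $N_0(\hat\lambda-\lambda)$ is the average of $\sum_iu(\sigma_i,Z_i)$ over $\F$. By Lemma~\ref{L:basic}(a),
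\[
\|N_0(\hat\lambda-\lambda)-\E[\Sigma u\mid\G,T]\|_2\le(e^\delta-1)\|\Sigma u\|_2=o(\sqrt n).
\]
The sum $\Sigma u^\parallel$ differs from the $(\G,T)$-measurable variable $\sum_if(Z_i)+b'T/M$ by independent centered rounding errors. Their total variance is at most $N|b|^2/(4M^2)=o(n)$. Hence $\|\E[\Sigma u^\parallel\mid\G,T]-\Sigma u^\parallel\|_2=o(\sqrt n)$.

It remains to prove that $\xi=\E[\Sigma u^\perp\mid\G,T]$ has $\|\xi\|_2=o(\sqrt n)$. We may assume $\xi\ne0$ and take $g=\xi/\|\xi\|_2$, which is symmetric and centered. Then
\begin{equation}\label{dual}
\|\xi\|_2=\E[g\,\Sigma u^\perp]=N\,\E[\bar hu^\perp].
\end{equation}

\paragraph{Case (A).} The functions $\sqrt N\bar h$ are bounded in a fixed $L^2$ space. Consider any weakly convergent subsequence, with limit $h_\infty$. Along it, $\varphi_s$ converges weakly in $L^2(\nu_s)$ to $\varphi_{s,\infty}=\sqrt{\pi_0}\{h_\infty(s,\cdot)-h_\infty(0,\cdot)\}$.

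For each $k$, draw $Z_1',\ldots,Z_k'$ independently from the normalized $\nu_s$. Let the second half of the tuple be a conditionally independent copy given $\sum_{j\le k}q(Z_j')$. This is a relation. Since $B$ is bounded on $L^2$, Lemma~\ref{L:rel} gives $B\varphi_{s,\infty}=0$ almost surely. By Lemma~\ref{L:add}, $\varphi_{s,\infty}$ is linear in $q$, so $h_\infty\in\mathcal T$. By \eqref{dual}, along the subsequence,
\[
\|\xi\|_2/\sqrt n\to\pi_0^{-1/2}\E[h_\infty u^\perp]=0.
\]
Every subsequence has a weakly convergent further subsequence, which proves the claim.

\paragraph{Case (B).} Orthogonality to $\mathcal T$ gives $\sum_s\theta_su^\perp(s,\cdot)=0$ and $\int F_sq\,d\nu_s=0$. So \eqref{dual} becomes
\[
\|\xi\|_2/\sqrt n=\sum_{s\ge1}\langle F_s,\varphi_s\rangle_{\nu_s}.
\]
Fix $s$. Replace $\varphi_s$ by its residual $\varphi$ from the span of $q$ in $L^2(\nu_s)$. This changes neither the inner product nor $B\varphi_s$, and $\|\varphi\|_2\le1$ by \eqref{L2}.

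The map $B$ has norm at most $2kL$ on $L^1$ and on $L^2$, and at most $2k$ on $L^\infty$. Therefore $\mathcal A=B^*B/(2kL)^2$ is a contraction on $L^\infty$ and a positive self-adjoint contraction on $L^2$. It annihilates the span of $q$. By (B), it is at least $\gamma=1/(4k^2L^3)$ on the orthogonal complement.

Given $\epsilon>0$, choose $R$, independent of $N$, such that $F=F_s\I(|F_s|\le R)$ is within $\epsilon$ of $F_s$ in $L^2(\nu_s)$. For any integer $r\ge1$,
\[
\varphi=(1-\mathcal A)^r\varphi+\sum_{j<r}(1-\mathcal A)^j\mathcal A\varphi .
\]
Moreover,
\[
|\langle F,(1-\mathcal A)^j\mathcal A\varphi\rangle|=\frac{|\E[B(1-\mathcal A)^jF\cdot B\varphi]|}{(2kL)^2}\le2^jR\,\E|B\varphi|.
\]
It follows that
\[
|\langle F_s,\varphi\rangle|\le\epsilon+R(1-\gamma)^r+2^rR\,\E|B\varphi_s|.
\]
Let $N\to\infty$ and apply Lemma~\ref{L:rel}. Then let $r\to\infty$ and $\epsilon\to0$.\qed

\begin{lemma}\label{L:gauss}
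Let $J=1$, $\pi_0\le1/2$, $P_0=\mathcal N(0,\mathrm{Id})$, $P_1=\mathcal N(m,\mathrm{Id})$ and $q=(1,z)$. If $|m|$ and $\sup|\Phi|$ are bounded, then \textup{(B)} holds with constants that do not depend on the dimension.
\end{lemma}

\begin{proof}
We adapt the projection inequality of \citet{jb}. The measure $\nu_1=\theta_1P_0$ has mass bounded below. Its normalization has density $e^{-\Psi}$, where $\mathrm{Id}\preceq\nabla^2\Psi\preceq c_1\mathrm{Id}$ and $c_1=1+|m|^2/4$. Use the relation of length two from Case (A). Then $\E(B\varphi)^2=2\inf_G\E r^2$, where $r=G(Z_1'+Z_2')-\varphi(Z_1')-\varphi(Z_2')$ and $G$ is smooth with compact support.

The function $\tilde\varphi(z)=\E G(z+Z_2')$ is within $\|r\|_2$ of $\varphi$, up to an additive constant. Integration by parts gives
\[
\nabla\tilde\varphi(z)=\E[\varphi\nabla\Psi]+\E[r\nabla\Psi(Z_2')\mid Z_1'=z].
\]
The last term has mean square at most $c_1\E r^2$, because $\E[\nabla\Psi\nabla\Psi']=\E\nabla^2\Psi$. The Poincar\'e inequality holds with constant one since $\nabla^2\Psi\succeq\mathrm{Id}$. Hence $\varphi$ is within $(1+\sqrt{c_1})\|r\|_2$ of an affine function, which is the first part of (B).

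For $J=1$, $-F_1$ is the residual of $\Phi$ from the span of $q$ in $L^2(\nu_1)$. Under a log-concave law, the $L^4$ and $L^2$ norms of affine functions are comparable. So $F_1$ has a bounded fourth moment, which gives the second part.
\end{proof}

\subsection*{S4. Proof of Proposition \ref{P:example}}

\paragraph{\textsc{Relabel}.} Here $\delta=0$, which gives unbiasedness, and $H=2K\log(1+N)=o(n)$. Within each stratum, $\Phi-1/2$ is orthogonal to $1$ and $X$. Hence $b=0$, $u^\parallel=\pi_0(\Phi-1/2)$, and $F_1=-(\Phi-1/2)$ is bounded.

For (B), choose a stratum uniformly and use the scores $(0,2;1,1)$ in it. This is a relation of length two and bound $8$. The squared $L^2(P)$ distance of $\varphi$ from the span of $q$ is $\E(B\varphi)^2/16$, and $\nu_1=\pi_1P$. Theorem~\ref{T:eff} applies, and $\E(\Sigma u^\parallel)^2=n\pi_0/4=o(n)$.

\paragraph{Empirical likelihood.} Since $n/K\gg\log n$, with probability tending to one every stratum contains external subjects with all three scores and anchor subjects whose mean score lies in $(0,2)$. The logistic fit then exists.

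Consider a stratum with $r$ anchor subjects of mean score $2\hat p$. Let $c_x$ be its pooled count at score $x$, and let $m_x$ be the fitted anchor count there. The likelihood equations and linearity of the log odds give
\[
m_0+m_1+m_2=r,\qquad m_1+2m_2=2r\hat p,\qquad m_1^2=4(1+\epsilon)m_0m_2,
\]
where $1+\epsilon=(c_1-m_1)^2/\{4(c_0-m_0)(c_2-m_2)\}$.

Uniformly over strata, the counts $c_x$ have relative error $O_p(\sqrt{K\log K/N})$, and $m_x/c_x=O_p(n^{-2})$. So $\epsilon=O_p(1/n)$ uniformly. The first two equations imply $m_1^2-4m_0m_2=2rm_1-4r^2\hat p(1-\hat p)$. Since $4m_0m_2\le r^2$,
\[
|m_1-2r\hat p(1-\hat p)|\le|\epsilon|r/2 .
\]
Summing over strata,
\[
\hat\lambda-\tfrac12=-\frac1{N_0}\sum_{\rm strata}2r(\hat p-\tfrac12)^2+O_p(1/n).
\]
Given positive stratum sizes, the summands are independent with mean $1/4$ and variance at most $1/8$. Their sum is $\{1+o_p(1)\}K/4$.

\paragraph{\textsc{Translate}.} Let $o_i=\hat\theta_0(Z_i)/\hat\theta_1(Z_i)$. Algorithm~1 of \citet{guha} assigns weights proportional to $\hat\gamma_0$ to anchor subjects and to $(1-\hat\gamma_0)o_i$ to external subjects, where $\hat\gamma_0\le N_0^{-1}\sum_{i:S_i=1}o_i^2$.

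We have $\max_i\hat\theta_0(Z_i)=O_p(n^{-2})$ and $\sum_i\hat\theta_0(Z_i)=N_0$. It follows that $\hat\gamma_0=O_p(n^{-2})$, and that these weights differ from $\hat\theta_0(Z_i)$ by $O_p(1/n)$ in total absolute value. The two estimators therefore differ by $O_p(n^{-2})$. Finally, $1/\hat\Q\le\max_i\tilde w_i/N=O_p(n^{-3})$.\qed

\end{document}
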